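# Generic finite termination of the invariant polytope algorithms for two open classes of matrix families in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant polytope algorithms of Guglielmi and Protasov compute the joint spectral radius (JSR) and the lower spectral radius (LSR) exactly whenever they terminate. Experiments suggest that they terminate for almost every input. We prove this, for any dimension and any number of matrices, in two open classes.

The first class consists of the real families that strictly preserve a quadratic cone of rank two together with its orientation. The second consists of the families of positive matrices in which the $2\times2$ minors of each matrix have one strict sign. For the JSR we assume that the JSR of the second compound matrices is smaller than the squared JSR, which is automatic for positive matrices. For the LSR we assume that the matrices are positive.

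Outside a relatively closed set of Hausdorff codimension one, such a family has finitely many dominant products, and they persist under perturbation. The algorithm terminates when started from their suitably scaled eigenvectors. The codimension is sharp.

**AMS 2020 subject classification:** 15A60, 15A18, 37B10, 37H15, 47B36

## 1 Introduction and background

Let $\mathcal M=(A_1,\dots,A_m)$ be a family of real $d\times d$ matrices, where $m,d\ge2$. We regard it as a point of $\mathbb R^D$, with $D=md^2$. For a word $u=u_1\dots u_k$ over $I=\{1,\dots,m\}$, put $A_u=A_{u_1}\cdots A_{u_k}$. The joint and lower spectral radii are
$$\hat\rho(\mathcal M)=\lim_{k\to\infty}\max_{|u|=k}\|A_u\|^{1/k},\qquad \check\rho(\mathcal M)=\lim_{k\to\infty}\min_{|u|=k}\|A_u\|^{1/k}.$$

Guglielmi and Protasov [GP1] compute these numbers by guessing an optimal product and growing an invariant polytope from its leading eigenvectors. Their Algorithm (R) treats the JSR when the leading eigenvalue is real. Algorithms (P) and (L) treat the JSR and the LSR of nonnegative matrices. Termination is tied to the following property.

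**Definition 1.** Normalize the family so that $\hat\rho=1$. Finitely many products of spectral radius $1$ are *dominant* if there is $\lambda<1$ such that every other product has spectral radius at most $\lambda$, apart from powers of their cyclic permutations. *Under-dominant* products are defined in the same way, with $\check\rho=1$ and spectral radii at least $1/\lambda$.

Several products must be allowed, because optimal products can be non-unique on open sets [BL]. The JSR algorithm was extended to this situation in [GP2].

On the evidence of their experiments, Guglielmi and Protasov suggested that finite termination is generic. This is stronger than the assertion that almost every family has an optimal product, which is Maesumi's conjecture [Ma].

Optimal products need not exist [BMa]. For certain one-parameter families of $2\times2$ pairs, the exceptional parameters have Hausdorff dimension zero [MS]. Laskawiec [La] classified the optimal products in large regions of $2\times2$ pairs. Bochi and Rams [BR] proved that optimal sequences have zero entropy for dominated $2\times2$ families that satisfy a non-overlapping condition. For the LSR some hypothesis is needed, since optimal products are absent on a residual subset of an open set [BMo].

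Typical periodicity is also known in ergodic optimization [C, GSZ]. Those results use infinite-dimensional spaces of perturbations, whereas here only $D$ parameters are available.

**Definition 2.** A family is of *class (Q)* if, in some basis, the form $\omega(y)=y_1^2+y_2^2-y_3^2-\dots-y_d^2$ satisfies
$$y\ne0,\quad \omega(y)\ge0\quad\Longrightarrow\quad\omega(A_ay)>0\qquad(a\in I),$$
and the upper left $2\times2$ minor of each $A_a$ is positive.

A family is of *class (S)* if its entries are positive and, for each $a$, the $2\times2$ minors of $A_a$ are all positive or all negative.

Both classes are open. Cones of rank two as in (Q) are standard in control theory [FS]. Families of class (Q) may contain rotations and need not preserve any convex cone. We write $\Lambda^2\mathcal M$ for the family of second compound matrices.

**Theorem 1.** *Let $\Omega\subset\mathbb R^D$ be one of the following open sets:*

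- **(J)** *the families of class (Q) or (S) with $\hat\rho(\Lambda^2\mathcal M)<\hat\rho(\mathcal M)^2$;*
- **(L)** *the families of positive matrices of class (Q) or (S).*

*There is a relatively closed set $\mathcal E\subset\Omega$ of Hausdorff dimension $D-1$ with the following property. Each family in $\Omega\setminus\mathcal E$ has a neighbourhood and a finite list of words such that, throughout that neighbourhood:*

1. *the corresponding products are dominant in case (J) and under-dominant in case (L);*
2. *Algorithm (R), respectively Algorithm (L), terminates when started from their suitably scaled leading eigenvectors.*

*For positive families in case (J), Algorithm (P) terminates as well. No set of smaller dimension has this property.*

The main consequences are as follows.

(i) On an open dense subset of $\Omega$ of full measure, there are optimal products and an extremal polytope norm or antinorm.

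(ii) On that subset the JSR, respectively the LSR, is locally an analytic algebraic function of the entries.

(iii) Since $\mathcal E$ is closed, the result also covers most rational inputs (Corollary 1).

The conjecture is not proved for arbitrary families, or for all positive families. The case of a non-real leading eigenvalue is not treated.

The proof first shows that optimal sequences typically carry an order like that of an interval exchange. If they are not periodic, the family must satisfy certain analytic equations. The main difficulty is to show that these equations are not identities. We continue them analytically to the transfer matrices of a Schrödinger operator, where they contradict a theorem of Kotani [K].

Several ingredients come from earlier work.

- The non-crossing inequality (3) is a higher-dimensional form of an obstruction used in [BMa, BR].
- The passage from zero entropy to an order structure, and then to an identity, parallels [GSZ].
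- Complex rotations are used as in [AB].
- Section 5 draws on gap labelling [Jo] and on the theory of zero-measure spectra for subshifts [DL].

Section 2 gives a symbolic criterion for termination. Section 3 studies dependence on the family. Section 4 constructs the order, and Section 5 proves the rigidity theorem. Theorem 1 is proved in Section 6. Section 7 contains examples and an application, and two auxiliary lemmas are proved in the Appendix.

Throughout, $T$ is the shift on $I^{\mathbb Z}$, and $x^-=\dots x_{-2}x_{-1}$ and $x^+=x_0x_1\dots$ are the halves of a sequence $x$. For a subshift $Y$, we write $Y^\pm$ for the sets of halves, $L_k(Y)$ for its words of length $k$, $p_Y(k)$ for their number, and $h(Y)$ for its entropy. "SFT" means subshift of finite type.

The graph $G_k(Y)$ has vertices $L_k(Y)$ and edges $L_{k+1}(Y)$. The subshift $Y$ is *chain transitive* if all these graphs are strongly connected. Minimal subshifts are chain transitive, and a finite chain transitive subshift is a periodic orbit. The constants $C$ and $\theta<1$ may be increased from line to line.

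## 2 The criterion for finite termination

### 2.1 Proximal families

A real or complex family is *proximal on $Y$* if, for all words $uw$ of $Y$,
$$\|A_{uw}\|\ge C^{-1}\|A_u\|\,\|A_w\|>0,\qquad \|\Lambda^2A_u\|\le C\theta^{|u|}\|A_u\|^2 .$$
This is a form of domination [BG]. The following standard facts are proved in the Appendix.

**Lemma 1.** *(a) Suppose that $\mathcal M_0$ is proximal on $Y$. Then all families in a complex neighbourhood of $\mathcal M_0$ are proximal on some SFT $Y_0\supset Y$. For $x\in Y_0$ there are unit columns $v_x=v(x^+)$ and unit rows $\ell_x=\ell(x^-)$ whose lines depend holomorphically on the family. With uniform constants,*
$$A_{x_0}v_{Tx}\parallel v_x,\qquad \ell_xA_{x_0}\parallel\ell_{Tx},\qquad |\ell_xv_x|\ge C^{-1},$$
$$A_u/\|A_u\|=\zeta\,v_x\ell_{T^kx}+O(\theta^k),\qquad u=x_0\dots x_{k-1},\quad|\zeta|=1.\tag{1}$$

*(b) A family is proximal on $I^{\mathbb Z}$ in each of the following cases:*

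- *its matrices, up to sign, map the nonzero vectors of a proper convex cone into its interior;*
- *its matrices map the closure of a bounded open subset of an affine chart of $\mathbb{CP}^{d-1}$ into that open set.*

By (1), these lines are Hölder functions of $x$. They are real for real families.

### 2.2 The extremal subshift

We consider two situations.

In case (J), $\mathcal M$ is irreducible and $\hat\rho(\Lambda^2\mathcal M)<\hat\rho(\mathcal M)^2$. Put $\sigma=1$, normalize so that $\hat\rho=1$, and take a norm $\phi$ with $\phi(A_ay)\le\phi(y)$.

In case (L), the matrices are positive. Put $\sigma=-1$, normalize so that $\check\rho=1$, and take an antinorm $\phi$ with $\phi(A_ay)\ge\phi(y)$. An antinorm is concave, homogeneous and positive inside the orthant.

Such functions $\phi$ exist by [GP1]. We define the *extremal subshift* $X=X(\mathcal M)$ as follows.

- In case (J), $X$ consists of the sequences all of whose factors $u$ satisfy $\|A_u\|_\phi=1$.
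- In case (L), take $v_x>0$ and put $g(x)=\log\phi(A_{x_0}v_{Tx})-\log\phi(v_{Tx})\ge0$. Then $X$ consists of the sequences on whose orbits $g$ vanishes.

**Lemma 2.** *The subshift $X$ is nonempty, $\mathcal M$ is proximal on $X$, and for $x,y\in X$,*
$$\phi(A_{x_0}v_{Tx})=\phi(v_{Tx}),\tag{2}$$
$$\sigma\bigl(|\ell_xv_x|\,|\ell_yv_y|-|\ell_xv_y|\,|\ell_yv_x|\bigr)\ge0.\tag{3}$$

*Proof.* In case (J) there are products of norm one of every length, and their factors have norm one. So $X\ne\emptyset$ by compactness. Proximality follows from $\hat\rho(\Lambda^2\mathcal M)<1$.

Normalize $v_x$ and $\ell_x$ in $\phi$ and in its dual norm. Apply (1) to $x_{-k}\dots x_{-1}$ and to $x_0\dots x_k$, and let $k\to\infty$. Both products and their concatenation have norm one, so $|\ell_xv_x|=1$. Since $|\ell_xv_y|\le1$, this gives (3). Applying (1) to $x_1\dots x_k$ gives (2) in the same way.

In case (L), the sum of $g$ along a factor $u$ is $\log\|A_u\|+O(1)$. Its minimum over $|u|=k$ is $o(k)$, so again $X\ne\emptyset$. Proximality follows from Lemma 1(b), and (2) holds by definition.

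Normalize so that $\phi(v_x)=\phi(v_y)=1$, and put $u=x_{-k}\dots x_{-1}$. Then $\phi(A_uv_y)\ge1=\phi(A_uv_x)$. Letting $k\to\infty$ gives $\ell_xv_y\ge\ell_xv_x$. Multiplying by the symmetric inequality gives (3). □

A word $w$ satisfies $\rho(A_w)=1$ exactly when its periodic repetition belongs to $X$. We call such a word *optimal*. By proximality, its leading eigenvalue is unique, simple and equal to $\pm1$.

### 2.3 The algorithm

Take primitive words $\pi_1,\dots,\pi_r$, distinct up to cyclic permutation. Suppose that, after a common normalization, their products have unique simple leading eigenvalues $\pm1$. Choose leading eigenvectors $V_i$, taking them positive for Algorithms (P) and (L).

The *nodes* are the vectors $A_uV_i$, up to sign, indexed by the sequences $u\pi_i\pi_i\dots$. The *level* of a node is the number of letters before the longest periodic tail of its sequence. Let $P_k$ be the hull of the nodes of level at most $k$, where the hull of a set $\mathcal V$ is
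$$\operatorname{co}(\mathcal V\cup-\mathcal V),\qquad(\operatorname{co}\mathcal V-\mathbb R^d_+)\cap\mathbb R^d_+,\qquad\operatorname{co}\mathcal V+\mathbb R^d_+$$
for Algorithms (R), (P) and (L), respectively. Then $A_aP_k\subset P_{k+1}$.

The algorithm *terminates* if, for some $k$, all nodes of level $k$ lie in $\operatorname{int}P_{k-1}$. Discarding interior nodes along the way, as in [GP1], does not change the sets $P_k$.

**Lemma 3.** *If the algorithm terminates, the products $A_{\pi_i}$ are dominant, or under-dominant in the case of Algorithm (L). It also terminates for every sufficiently close family for which the numbers $\rho(A_{\pi_i})^{1/|\pi_i|}$ remain equal.*

*Proof.* The set $P=P_{k-1}$ is invariant, so the normalized characteristic equals $1$. For some $\lambda<1$, all nodes of level at least $k$ lie in $\lambda^\sigma P$.

Put $n=\max|\pi_i|$, and suppose that $w$ is not a power of a cyclic permutation of any $\pi_i$. By the Fine–Wilf theorem, $w^{n+1}$ does not occur in any $\pi_i\pi_i\dots$. Hence $A_w^{k+n+1}P\subset\lambda^\sigma P$, and $\rho(A_w)^\sigma\le\lambda^{1/(k+n+1)}$.

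The last assertion holds because finitely many strict inclusions persist under perturbation. □

**Proposition 1.** *Suppose that $X$ contains no infinite chain transitive subshift. Then there are finitely many primitive optimal words, and at least one. The algorithm started from these words terminates for suitable lengths of the vectors $V_i$.*

*Proof.* A minimal subset of $X$ is periodic, so an optimal word exists. Define the *cost* of a word by $-\sigma\log\rho(A_w)\ge0$.

Suppose that distinct primitive words $w_n$ have costs tending to zero. Pass to a subsequence along which, for every $k$, the set of length-$k$ factors of $w_nw_n\dots$ stabilizes. The limit is the language of a chain transitive subshift $Z$.

We have $Z\subset X$. In case (J), each factor of bounded length has norm at least $\rho(A_{w_n})$. In case (L), the cost is the sum of $g$ over a period. So $Z$ is a periodic orbit. This forces $w_n$ to generate $Z$ for all large $n$, a contradiction.

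There are therefore finitely many primitive optimal words $\pi_1,\dots,\pi_r$ up to cyclic permutation, and all non-optimal words have cost at least some $\delta>0$.

*Scaling.* This step follows the balancing idea of [GP2]. Normalize so that $\phi(V_i)=1$, and take left leading eigenvectors with $V_i^*V_i=1$. Put
$$c_{ij}=\inf_u\bigl(-\sigma\log|V_i^*A_uV_j|\bigr)\in[0,\infty],$$
where $u$ runs over the words for which $\dots\pi_i\pi_iu\pi_j\pi_j\dots$ is not periodic.

For such connecting words $u_1,\dots,u_s$, the word $\pi_{i_1}^Nu_1\cdots\pi_{i_s}^Nu_s$ is non-optimal when $N$ is large. Its cost tends to the sum of the corresponding quantities $-\sigma\log|V_i^*A_uV_j|$. Hence the sum of the $c_{ij}$ around any cycle is at least $\delta$.

Let $a_i$ be the least total weight of a possibly empty path from $i$, for the edge weights $c_{ij}-\delta/r$. Then $c_{ij}+a_j-a_i>0$. We start the algorithm from $\widehat V_i=e^{-\sigma a_i}V_i$.

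*Termination.* Choose $k_0$ such that $P_{k_0}$ has interior. For Algorithm (R) this is possible by irreducibility. Consider an infinite branch of nodes $y_n$ of levels $n=0,1,2,\dots$, starting on the cycle of $\widehat V_j$. The sequence $\phi(y_n)$ is monotone.

If it tends to $0$ in case (J), or to $\infty$ in case (L), then eventually $y_n\in\operatorname{int}P_{k_0}$.

Otherwise the words occurring infinitely often along the branch define a chain transitive subshift of $X$. The branch therefore eventually follows some $\pi_i$. A subsequence of its nodes tends to $\pm e^{-\sigma t}\widehat V_i$, where $t\ge c_{ij}+a_j-a_i>0$.

In both cases the branch contains a node of level greater than $k_0$ in $\operatorname{int}P_{k_0}$. By König's lemma, this happens on every branch by some level $k$. All nodes of level $k$ then lie in $\operatorname{int}P_{k-1}$. □

## 3 Analytic dependence on the family

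### 3.1 Two kinds of analytic functions

In both classes, $\Lambda^2\mathcal M$ is proximal on $I^{\mathbb Z}$. In class (S), each $\Lambda^2A_a$ is a positive or a negative matrix.

In class (Q), the planes on which $\omega\ge0$ are the graphs of the linear maps $\mathbb R^2\to\mathbb R^{d-2}$ of norm at most one. Orient them by projection onto $\mathbb R^2$. They form a connected set, so each $A_a$ preserves this orientation. Their bivectors generate a proper convex cone.

The planes on which $\omega$ is positive definite give interior points of this cone. Indeed, a supporting functional is affine in each entry of the graph map, so it cannot have an interior zero without vanishing identically. Thus Lemma 1(b) applies.

Let $v^{(2)}$ and $\ell^{(2)}$ be the vectors of Lemma 1 for $\Lambda^2\mathcal M$. By (1) and the singular value decomposition, they are decomposable, and their planes contain $v$ and $\ell$ wherever the latter are defined. Put
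$$\eta(z;x,y)=\ell^{(2)}(z)\bigl(v(x)\wedge v(y)\bigr),\qquad \xi(x,y;z)=\bigl(\ell(x)\wedge\ell(y)\bigr)v^{(2)}(z).$$
In $\eta$, the arguments $x,y$ are right halves and $z$ is a left half. In $\xi$ the roles are reversed. A triple is *branching* if $x$ and $y$ differ in the letter adjacent to $z$.

A *weight* is a real function $\gamma$ on finite words such that
$$\gamma[u]=\sum_a\gamma[au]=\sum_a\gamma[ua].$$
Its *mass* is $\gamma[\emptyset]$. It is *carried by* a subshift $K$ if it vanishes on the words that do not occur in $K$. It is *tempered* if $\sum_{|u|=k}|\gamma[u]|\le Ck^2$ for $k\ge1$.

The weights carried by $K$ are exactly the linear functionals on locally constant functions on $K$ that annihilate all coboundaries $g\circ T-g$. A tempered weight extends to Hölder functions on $K^+$ by
$$\gamma(g)=\lim_{k\to\infty}\sum_{u\in L_k(K)}\gamma[u]\,g(\bar u),$$
where $\bar u\in K^+$ is any extension of $u$. The error at level $k$ is $O(k^2\theta^k)$, and the extension also annihilates coboundaries.

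For $\mathcal M$ proximal on $K$, define
$$F_\gamma(\mathcal M)=\gamma(f),\qquad f(x^+)=\log\frac{\|A_{x_0}v_{Tx}\|}{\|v_{Tx}\|}.$$
Replacing the norm by another norm, or by $\phi$, changes $f$ by a Hölder coboundary. So (2) gives
$$F_\gamma(\mathcal M)=0\quad\text{for every tempered weight of mass zero carried by }X(\mathcal M).\tag{4}$$

Near a given family $\mathcal M_0$, normalize $v$, $\ell$, $v^{(2)}$ and $\ell^{(2)}$ by linear functionals that are locally constant in the half-sequence. These vectors, and hence $\eta$ and $\xi$, become holomorphic in $\mathcal M$. Their sizes change by bounded factors.

With this normalization, write $A_{x_0}v_{Tx}=\mu_{\mathcal M}(x)v_x$. Then $F_\gamma$ is the real part of the holomorphic function
$$\gamma\bigl(\log|\mu_{\mathcal M_0}|+\log(\mu_{\mathcal M}/\mu_{\mathcal M_0})\bigr).$$
If $\mathcal M_0$ is real, all these holomorphic functions can be taken real on real families.

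A *chart* $(Y_0,W)$ consists of an SFT $Y_0$ and a closed cube $W\subset\Omega$ of invertible families. The cube lies in a complex ball on which the families are proximal on $Y_0$ and the preceding normalizations hold with uniform bounds. By Lemmas 1 and 2, there is a countable collection of charts such that each irreducible invertible $\mathcal M\in\Omega$ satisfies $\mathcal M\in W$ and $X(\mathcal M)\subset Y_0$ for one of them.

### 3.2 Continuation to a model family

For $E>m+3$, let $\mathcal B(E)$ be the family of positive matrices
$$B_a=\begin{pmatrix}E-a-1&E-a-2\\1&1\end{pmatrix},\qquad a\in I.$$
They have determinant one.

**Lemma 4.** *Let $(Y_0,W)$ be a chart.*

*(a) For a branching triple from $Y_0$, neither $\eta$ nor $\xi$ vanishes identically on $W$.*

*(b) If $\gamma$ is a tempered weight carried by $Y_0$ and $F_\gamma=0$ on $W$, then $F_\gamma(\mathcal B(E))=0$ for all $E>m+3$.*

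*Proof.* Vanishing on $W$ implies vanishing on a complex neighbourhood. By the identity theorem, vanishing of $F_\gamma$ propagates along paths of families that are proximal on $Y_0$. Vanishing of $\eta$ or $\xi$ propagates if the second compounds also remain proximal.

*Class (S).* For fixed signs of the minors, the class is convex in the logarithms of the entries. It contains the family
$$\operatorname{diag}(1,t,\dots,t^{d-1})^aA_a,\qquad a\in I.$$
For large $t$, the ratios of consecutive coordinates of $v(x)$ are comparable to $t^{x_0}$. So all coordinates of $v(x)\wedge v(y)$ have one strict sign when $x_0\ne y_0$. Since $\ell^{(2)}>0$, we get $\eta\ne0$. Multiplication on the right treats $\xi$.

For (b), the set of all positive families is convex. Choose nonnegative matrices $R$ and $S$, of sizes $d\times2$ and $2\times d$, that split the second coordinate equally among $d-1$ coordinates and add these up again. Then $SR$ is the identity. The family $(RB_aS)$ is positive and has the same $F_\gamma$ as $\mathcal B(E)$.

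*Class (Q).* Fix the basis. Multiplying on both sides by $\operatorname{diag}(1,1,t,\dots,t)$, with $t$ decreasing from $1$ to $0$, keeps a family in the class. Since $GL_2^+(\mathbb R)$ is connected, the class is path connected. It contains $(B_a\oplus0)$ and $(B_a^{\mathsf T}\oplus0)$.

A real path may lose proximality on $Y_0$, so we move it into the complex domain. For $Z\in\mathbb C^d$, put $Z_\pm=(Z_1\mp iZ_2)/\sqrt2$ and $Z'=(Z_3,\dots,Z_d)$. Let
$$\mathcal D=\bigl\{[Z]:\ |Z_+|^2+|Z_-|^2-|Z'|^2>|2Z_+Z_--Z'\cdot Z'|,\quad |Z_+|>|Z_-|\bigr\}.$$
The first inequality says that the $\omega$-Gram matrix of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ is positive definite. The second says that this pair is positively oriented. The set $\mathcal D$ is bounded in the chart $Z_+=1$.

A matrix of class (Q) sends each point of $\overline{\mathcal D}$ either into $\mathcal D$ or to a real point with $\omega>0$. Let $R_s$ multiply $Z_\pm$ by $e^{\pm s}$ and fix $Z'$. It preserves the right side of the first inequality. For $s>0$, it strictly increases the left side whenever $|Z_+|\ge|Z_-|$ and $Z_+\ne0$. Therefore
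$$R_sA_a(\overline{\mathcal D})\subset\mathcal D\qquad(s>0).$$
By Lemma 1(b), the family $(R_sA_a)$ is proximal on the full shift.

Now increase $s$ from $0$ to a small $s_0$, follow the real path multiplied by $R_{s_0}$, and decrease $s$ to $0$ at the model family. All families on this route are proximal on $Y_0$. If $s_0$ is small, their second compounds are proximal too, by compactness of the real path.

At $(B_a\oplus0)$ we have $\ell^{(2)}=e_1^*\wedge e_2^*$ and
$$E-x_0-2<v(x)_1/v(x)_2<E-x_0-1.$$
These intervals are disjoint for different letters, so $\eta\ne0$ for branching triples. The transposed model treats $\xi$. Finally, $F_\gamma$ at $(B_a\oplus0)$ equals $F_\gamma(\mathcal B(E))$. □

### 3.3 Sublevel sets

Until the end of Section 4, fix a chart $(Y_0,W)$ and a finite Borel measure $\nu$ on $W$. We assume that, for some $s\in(0,1]$, every ball of radius $r$ has measure at most $r^{D-1+s}$.

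**Lemma 5.** *Let $\mathcal F$ be a uniformly bounded set of holomorphic functions on a complex ball containing $W$. Suppose that they are real on $W$ and that $\inf_{F\in\mathcal F}\max_W|F|>0$. Then there are $C,\kappa>0$ such that*
$$\nu\{|F|\le\delta\}\le C\delta^\kappa\qquad(F\in\mathcal F,\ \delta>0).$$

The proof is in the Appendix. Branching triples form a compact set, so Lemmas 4 and 5 give, uniformly over them,
$$\nu\{|\eta|\le\delta\}\le C\delta^\kappa,\qquad\nu\{|\xi|\le\delta\}\le C\delta^\kappa.\tag{5}$$

## 4 The order structure of the extremal subshift

### 4.1 Zero entropy

**Proposition 2.** *For $\nu$-almost every $\mathcal M\in W$ with $X(\mathcal M)\subset Y_0$, the subshift $X(\mathcal M)$ has zero entropy, and $\eta$ and $\xi$ are nonzero on all its branching triples.*

*Proof.* Fix an SFT $Y\subset Y_0$, and write $p=p_Y$ and $h=h(Y)$. We shall find $c>0$, independent of $Y$, such that almost every $\mathcal M$ with $X(\mathcal M)\subset Y$ satisfies
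$$3h(X(\mathcal M))\le(3-c)h.\tag{6}$$
There are countably many SFTs, and $h(X)$ is the infimum of the entropies of those containing $X$. Thus (6) implies $h(X)=0$.

Put $r=\theta^{n/3}$. For each $u\in L_n(Y)$, fix a point of $Y$ containing $u$. Let $u^+$ be its right half beginning with $u$, and $u^-$ its left half ending with $u$.

For $z\in L_n(Y)$, let $N_z$ count the pairs $u,u'\in L_n(Y)$ with $|\eta(z^-;u^+,u'^+)|\le r$. Define $N'_z$ in the same way from $\xi(u^-,u'^-;z^+)$.

By equivariance and invertibility, there is $b\in(0,1)$ such that
$$|\eta(z;wx,wy)|\ge b^{|w|}|\eta(zw;x,y)|,$$
and similarly for $\xi$. Choose $\tau\in(0,1)$ with $b^\tau\ge\theta^{1/6}$. Count separately the pairs with a common prefix of length at least $\tau n$, and apply (5) to the others. This gives
$$\int N_z\,d\nu\le Cp(n)p(n-\lceil\tau n\rceil)+Cp(n)^2\theta^{\kappa n/6}\le e^{(2-2c)hn+o(n)},$$
where $2c=\min\{\tau,\ \kappa\log(1/\theta)/(6\log m)\}$. The same bound holds for $N'_z$. By the Cauchy–Schwarz and Markov inequalities and the Borel–Cantelli lemma, almost every family satisfies
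$$\sum_{z\in L_n(Y)}\bigl(\sqrt{N_z}+\sqrt{N'_z}\bigr)\le e^{(2-c)hn+o(n)}.\tag{7}$$

Fix such a family with $X\subset Y$, and fix $z$. Write
$$\ell^{(2)}(z^-)=\ell(z^-)\wedge\beta,\qquad v^{(2)}(z^+)=v(z^+)\wedge\alpha,$$
with unit vectors $\alpha$ and $\beta$.

Consider a point of $X$ consisting of a left half, the word $z$, and a right half. Let $\ell$ and $v$ be the vectors of these halves, normalized by $\ell\,v(z^+)=1$ and $\ell(z^-)v=1$. For large $n$ they are uniformly bounded. Give the point the coordinates $t=\ell\alpha$ and $s=\beta v$.

For two such points, (1) shows that the four numbers $\ell A_zv$, $\ell A_zv'$, $\ell'A_zv$ and $\ell'A_zv'$ have the same sign. By the Cauchy–Binet formula, (3) becomes
$$\sigma\,(\ell\wedge\ell')\,\Lambda^2A_z\,(v\wedge v')\ge0.$$
Apply (1) to $\Lambda^2A_z$. After changing the sign of $t$ if necessary, with one choice for each $z$, we obtain
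$$(t-t')(s-s')\ge-C\theta^n.\tag{8}$$

Assign to $uzw\in L_{3n}(X)$, where $|u|=|w|=n$, the cell $(\lfloor t/r\rfloor,\lfloor s/r\rfloor)$ computed from $u^-$ and $w^+$. These coordinates differ from those of an actual point of $X$ by $O(\theta^n)$. Since $r^2\gg\theta^n$, inequality (8) shows that the occupied cells in each of the four parity classes form a chain in the coordinatewise order.

At most $\sqrt{N'_z}$ words $u$ share a first cell coordinate, and at most $\sqrt{N_z}$ words $w$ share a second one. Each cell of a chain is the first in its row or the first in its column. Therefore at most $4p(n)(\sqrt{N_z}+\sqrt{N'_z})$ words $uzw$ occur. Summing over $z$ and using (7) proves (6).

For the last assertion, take an SFT $Y\subset Y_0$ with $3h(Y)<\kappa\log(1/\theta)$. Consider the families for which $\eta$ or $\xi$ vanishes on some branching triple from $Y$. By Hölder continuity and (5), they lie in a set of measure $O(p_Y(n)^3\theta^{\kappa n})$, which tends to zero. Every zero-entropy subshift of $Y_0$ lies in such a $Y$. □

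### 4.2 Subshifts of interval type

**Definition 3.** A subshift $K$ is *of interval type* if it embeds continuously in $\mathbb R$ so that each point has a neighbourhood in $K$ on which $T$ is increasing or decreasing.

This property passes to subshifts of $K$.

**Proposition 3.** *Let $\mathcal M\in W$ and $X=X(\mathcal M)\subset Y_0$. If $\eta$ and $\xi$ are nonzero on all branching triples from $X$, then $X$ is of interval type.*

*Proof.* By compactness, $|\eta|$ and $|\xi|$ are bounded below on these triples.

Fix $x\in X$ and normalize so that $\ell_xv_x=1$. Choose a column $e$ in the plane of $v^{(2)}(x^+)$ and a row $e^*$ in the plane of $\ell^{(2)}(x^-)$ such that
$$\ell_xe=0,\qquad e^*v_x=0,\qquad e^*e=1.$$
This is possible because $\ell^{(2)}(x^-)v^{(2)}(x^+)\ne0$. For $y$ near $x$, normalize so that $\ell_xv_y=\ell_yv_x=1$, and put
$$\chi_x(y)=e^*v_y+\sigma\ell_ye.$$

Let $y,y'\to x$ in $X$. If $y^+\ne y'^+$, their longest common prefix $u$ has length tending to infinity. Apply (1) to $\Lambda^2A_u$ and use the lower bound on $|\eta|$. It follows that $v_y\wedge v_{y'}$ is nonzero and that its direction tends to $v^{(2)}(x^+)$. The same argument applies to the rows. Hence
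$$v_y-v_{y'}=b\,(e+o(1)),\qquad\ell_y-\ell_{y'}=a\,(e^*+o(1)),$$
where $a=b=0$ only if $y=y'$. The expression in parentheses in (3) equals $ab(1+o(1))$, so $\sigma ab\ge0$.

Call a smooth real function of the pair of lines $(\ell,v)$ *suitable at $x$* if its derivatives along $(0,e)$ and $(\sigma e^*,0)$ have positive product. This condition does not depend on the choices of scale.

The increment of a suitable function is $(\beta+o(1))b+(\alpha+o(1))\sigma a$, with $\alpha\beta>0$. So all functions suitable at $x$ are injective on a neighbourhood of $x$ in $X$, and they induce the same local order up to reversal.

The function $\chi_x$ is suitable at $x$, and hence at all nearby points. Near $x$, the shift acts by $(\ell,v)\mapsto(\ell A_{x_0},A_{x_0}^{-1}v)$. This map takes $(e^*,e)$ to an admissible pair at $Tx$, so composition with $T$ preserves suitability.

Partition $X$ into finitely many clopen sets, on each of which some $\chi_x$ is injective and everywhere suitable. Adding constants to separate their ranges gives the required embedding. □

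The next lemma is the analogue of a familiar fact about interval exchanges.

**Lemma 6.** *If $K$ is of interval type, then $p_K(k)=O(k)$. All weights carried by $K$ are tempered, and they form a finite-dimensional space spanned by integer-valued weights.*

*Proof.* Every clopen subset of $K\subset\mathbb R$ is a finite union of clopen order intervals. We can therefore partition $K$ into clopen intervals $J_1,\dots,J_r$ such that $x_0$ is constant on $J_i$, the shift is monotone on $J_i$, and $TJ_i$ is an interval.

Refine this partition by its first $k-1$ preimages. The resulting atoms of level $k$ are intervals. A cut of level $k$ lies inside at most one $TJ_i$, so each refinement adds at most $r-1$ cuts. Thus there are at most $rk$ atoms.

Work in the group $G$ of locally constant integer functions modulo coboundaries. Let $S$ be an initial segment of $K$ made of atoms of level $k+1$. It consists of whole intervals $J_j$ and possibly part of one $J_i$. The image of that part is an initial or final segment of $TJ_i$, ending at a cut of level $k$. The intervals $TJ_j$ also partition $K$, and $[TJ_j]=[J_j]$. Hence
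$$[S]=\pm[S']+\sum_jc_j[J_j],\qquad c_j\in\mathbb Z,\quad|c_j|\le2,$$
where $S'$ is a possibly empty initial segment of level $k$.

By induction, each atom of level $k$ is an integer combination of the $[J_j]$ with coefficients $O(k)$. This proves temperedness and shows that $G$ is finitely generated. The weights form the space $\operatorname{Hom}(G,\mathbb R)=\operatorname{Hom}(G,\mathbb Z)\otimes\mathbb R$. □

### 4.3 Counting the equations

**Lemma 7.** *Let $K$ be chain transitive, with $p_K(k)\le nk$ for all $k\ge1$. For each $k$ there is $j\in[k,2k)$ such that $G_j(K)$ is a union of at most $5mn$ paths whose inner vertices have in-degree and out-degree one. Each path spells a word of $K$ of length at most $4nk$.*

*Proof.* Some $j\in[k,2k)$ satisfies $p_K(j+1)-p_K(j)\le2n$. Then at most $4n$ vertices have in-degree or out-degree greater than one. Mark these vertices, or an arbitrary vertex if there are none, and cut the graph at the marked vertices.

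Along each resulting path the next letter is forced, so the path spells a word of $K$. Its length is at most $j+p_K(j+1)\le4nk$. □

**Proposition 4.** *Consider all tempered integer weights $\gamma$ that are carried by chain transitive subshifts of $Y_0$ with $p(k)=O(k)$ and satisfy $F_\gamma\not\equiv0$ on $W$. The union of the zero sets of these functions $F_\gamma$ is $\nu$-null.*

*Proof.* It suffices to fix $n$ and consider the weights for which
$$p_K(k)\le nk,\qquad\sum_{|u|=k}|\gamma[u]|\le nk^2,\qquad\max_W|F_\gamma|\ge1/n.$$

A weight is constant on the edges of each path in Lemma 7. Its restriction to words of length $k$ is therefore determined by $j$, at most $5mn$ words of length at most $4nk$, and as many integers of size $O(k^2)$.

For any fixed $t$, each of those words has at most $nt$ factors of length $t$. Cutting it into blocks of length $t$ shows that there are at most $C_t\,k\,(nt)^{4nk/t}$ possible words. Since $t$ is arbitrary, there are only $e^{o(k)}$ possible restrictions.

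Weights with the same restriction give functions that differ by $O(k^2\theta^k)$. Apply Lemma 5 to one representative of each restriction. The union of the zero sets has outer measure at most $e^{o(k)}(k^2\theta^k)^\kappa$, which tends to zero. □

## 5 The rigidity theorem

**Theorem 2.** *Let $Z$ be an infinite chain transitive subshift of interval type. There are a chain transitive subshift $K\subset Z$ and an integer weight $\gamma$ of mass zero, carried by $K$, such that $F_\gamma(\mathcal B(E))$ does not vanish identically for $E>m+3$.*

### 5.1 Schrödinger operators

For $x\in I^{\mathbb Z}$, let $(H_xy)_j=y_{j-1}+x_jy_j+y_{j+1}$. For a word $u$, let $H_u$ be the corresponding finite matrix, and put $\Delta_u(E)=\det(E-H_u)$, with $\Delta_\emptyset=1$. The zeros of $\Delta_u$ lie in $[-1,m+2]$.

For a polynomial $R$, the function $\psi_R(x)=R(H_x)_{00}$ is locally constant. The *density of states* $N$ of an ergodic measure $\mu$ is the probability measure defined by $\int R\,dN=\int\psi_R\,d\mu$.

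We use two published results.

**(K)** The measure $N$ has no atoms, and the Lyapunov exponent is $\mathcal L(E)=\int\log|E-t|\,dN(t)\ge0$ (see [CL]). If $\mu$ is not supported on a periodic orbit, then $\mathcal L(E)>0$ for Lebesgue-almost every real $E$. This is Kotani's theorem for finitely valued potentials [K].

**(F)** If $x$ has period $n$, there is a monic polynomial $R$ of degree $n$ such that $R(H_x)$ is the sum of the shifts by $n$ and $-n$ (see [DKS]).

Put $M_a=\begin{pmatrix}E-a&-1\\1&0\end{pmatrix}$. Then
$$M_{azb}=\begin{pmatrix}\Delta_{azb}&-\Delta_{az}\\ \Delta_{zb}&-\Delta_z\end{pmatrix},\qquad\Delta_{az}\Delta_{zb}-\Delta_{azb}\Delta_z=1.\tag{9}$$

In the upper half-plane, define $\log\Delta_u$ as the sum of the principal logarithms of its linear factors. For a tempered weight, put
$$\Phi_{\gamma,k}=\sum_{|u|=k+1}\gamma[u]\log\Delta_u-\sum_{|u|=k}\gamma[u]\log\Delta_u.$$
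By (9),
$$\Phi_{\gamma,k+1}-\Phi_{\gamma,k}=\sum_{|z|=k}\sum_{a,b}\gamma[azb]\log\Bigl(1-\frac1{\Delta_{az}\Delta_{zb}}\Bigr),\tag{10}$$
where the branches vanish at infinity.

**Lemma 8.** *The functions $\Phi_{\gamma,k}$ converge to a holomorphic function $\Phi_\gamma$ in the upper half-plane. It extends across $(m+3,\infty)$, where it equals $F_\gamma(\mathcal B(E))$. Near infinity,*
$$\Phi_\gamma(E)=\gamma[\emptyset]\log E-\sum_{j\ge1}\frac{\gamma(\psi_{t^j})}{jE^j}.$$

*Proof.* If $|E|\ge m+3$, the three-term recurrence gives $|\Delta_u|\ge2^{|u|}$.

If $\operatorname{Im}E=\varepsilon>0$, put $y_j=\Delta_{u_1\dots u_j}$ and $S_j=\sum_{i=0}^j|y_i|^2$. The recurrence gives $\operatorname{Im}(y_{j+1}\bar y_j)=\varepsilon S_j$. Hence $|y_{j+1}|^2\ge\varepsilon^2S_j\ge\varepsilon^2(1+\varepsilon^2)^j$. So the series with terms (10) converges locally uniformly in both regions.

The matrices $B_a$ are conjugate to $M_a$ by $\begin{pmatrix}1&1\\0&1\end{pmatrix}$. For $E>m+3$ this gives $\Delta_u=\|B_ue_1\|_1$. Thus $\log(\Delta_{au}/\Delta_u)$ approximates $f$, taken in the $\ell^1$ norm, with exponentially small error. Therefore $\Phi_\gamma=F_\gamma(\mathcal B(E))$ there.

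Finally,
$$\log\Delta_u=|u|\log E-\sum_{j\ge1}\frac{\operatorname{tr}H_u^j}{jE^j}.$$
Expand the trace as a sum over closed walks. For $k\ge j$, each translation class of walks occurs once more in an interval of length $k+1$ than in one of length $k$. Invariance of $\gamma$ gives the stated coefficients. □

### 5.2 Proof of Theorem 2

If $Z$ has a periodic point, take $K=Z$ and let $\mu$ be the invariant measure on its orbit. Otherwise take a minimal subshift $K\subset Z$ and an ergodic measure $\mu$ on it.

Suppose that the conclusion fails. By Lemma 6, the integer weights of mass zero span all weights of mass zero. Lemma 8 then gives, for every weight $\gamma$ carried by $K$ and every polynomial $R$,
$$\Phi_\gamma=\gamma[\emptyset]\,\Phi_\mu,\qquad\gamma(\psi_R)=\gamma[\emptyset]\int R\,dN.\tag{11}$$
A locally constant function annihilated by all weights is a coboundary. Hence
$$\psi_R-\int R\,dN\quad\text{is the coboundary of a locally constant function on }K.\tag{12}$$

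**Case 1: $\mu$ is periodic.** Let $n$ be its period, and take $R$ from (F). Then $\int R^2\,dN=2$.

For every $x$, the matrix $R(H_x)$ is symmetric, has bandwidth $n$, and has entries $1$ at $(0,\pm n)$. Therefore
$$\psi_{R^2}(x)-2=\sum_{|j|<n}\bigl(R(H_x)_{0j}\bigr)^2\ge0.$$
By (12), this function sums to zero around every cycle of $G_k(K)$ when $k$ is large. Every edge lies on a cycle, so the function vanishes on $K$.

The entry $R(H_x)_{0,n-1}$ equals $x_0+\dots+x_{n-1}$ minus a constant. Thus every point of $K=Z$ has period $n$. This contradicts the assumption that $Z$ is infinite.

**Case 2: $K$ is infinite and minimal.** We first show that, for almost every real $E$, there is $c>0$ such that
$$|\Delta_u(E)|\ge e^{c|u|}\quad\text{for all sufficiently long words }u\text{ of }K.\tag{13}$$

The polynomials $\Delta_u$ with $u\in L_k(K)$ have $O(k^2)$ zeros in total. By the Borel–Cantelli lemma, almost every $E$ is at distance at least $k^{-4}$ from these zeros for all large $k$.

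Deleting an end letter of $u$ multiplies $\Delta_u$ by a diagonal entry of $(E-H_u)^{-1}$. So (9) gives, for such $E$,
$$\log\|M_u\|=\log|\Delta_u|+O(\log|u|).\tag{14}$$

By (12), we have $\operatorname{tr}R(H_u)=|u|\int R\,dN+O(1)$ for each polynomial $R$. The normalized zero-counting measures of the $\Delta_u$ therefore converge to $N$, uniformly over the words of $K$. The map $t\mapsto\log|\cdot-t|$ is continuous into $L^1_{\rm loc}(\mathbb R)$, so
$$|u|^{-1}\log|\Delta_u|\longrightarrow\mathcal L\quad\text{in }L^1_{\rm loc}(\mathbb R),\tag{15}$$
again uniformly.

By Lemma 7, all words of lengths $k$ and $2k$ occur in a bounded number of words of $K$ of length $O(k)$. Fix a small $\varepsilon>0$, and place a grid of mesh $\lfloor\varepsilon k\rfloor$ on these words. The number of factors with endpoints on the grid is bounded independently of $k$. Moving endpoints to the grid changes $\log\|M_u\|$ by $O(\varepsilon k)$.

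Apply (14) and (15) to the grid factors, and then let $\varepsilon\to0$. We find that
$$\max_{u\in L_k(K)\cup L_{2k}(K)}\frac1k\Bigl|\log\|M_u\|-|u|\mathcal L\Bigr|\longrightarrow0$$
in measure on bounded intervals. By (K), for almost every $E$ there is therefore a $k$ such that
$$\min_{u\in L_{2k}(K)}\|M_u\|\ge3\max_{u\in L_k(K)}\|M_u\|.\tag{16}$$

For $B,B'\in SL_2(\mathbb R)$ and a unit vector $y$,
$$\|B'B\|\le\|B'y\|\,\|B\|+\|B'\|\,\|B^{-1}y\|.$$
To see this, insert $yy^{\mathsf T}+y^\perp(y^\perp)^{\mathsf T}$ between the factors and use $\|B^{\mathsf T}y^\perp\|=\|B^{-1}y\|$.

Let $y_j$ be the successive images of a vector under the length-$k$ blocks of a word of $K$. The last inequality and (16) give $\|y_{j+1}\|+\|y_{j-1}\|\ge3\|y_j\|$. Choose $y_0$ with $\|y_1\|\ge\|y_0\|$. Then $\|y_{j+1}\|\ge2\|y_j\|$ for $j\ge1$. Thus $\|M_u\|$ grows exponentially, uniformly in $u$, and (14) yields (13).

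By Lemma 6 there is an integer weight $\gamma$ of mass $q\ne0$. Take a real $E$ that satisfies (13) and is not a zero of any $\Delta_u$. All these zeros are real, so $|\Delta_u(E+i\varepsilon)|\ge|\Delta_u(E)|$. By (10), the convergence $\Phi_{\gamma,k}\to\Phi_\gamma$ is uniform on the vertical half-line above $E$.

Each number $\operatorname{Im}\Phi_{\gamma,k}(E+i0)$ belongs to $\pi\mathbb Z$. Hence so does $\operatorname{Im}\Phi_\gamma(E+i0)$.

On the other hand, taking Cesàro means of the $\Phi_{\mu,k}$ gives $\Phi_\mu=\int\log(\cdot-t)\,dN(t)$. So (11) implies
$$q\,N\bigl((E,\infty)\bigr)\in\mathbb Z\quad\text{for almost every real }E.$$
This is impossible, because $N((E,\infty))$ decreases continuously from $1$ to $0$. □

## 6 Proof of Theorem 1

The set $\Omega$ is open, since the JSR is continuous [Ju]. Let $\mathcal E$ consist of the families in $\Omega$ that have no neighbourhood with the stated properties. It is relatively closed.

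Suppose that $\dim_H\mathcal E>D-1$. Frostman's lemma gives a nonzero finite measure $\nu$ on $\mathcal E$ such that every ball of radius $r$ has measure at most $r^{D-1+s}$, for some $s\in(0,1]$.

The following sets lie in a countable union of semialgebraic sets of dimension at most $D-1$, so they are $\nu$-null:

- the reducible families;
- the families containing a singular matrix;
- the boundaries of the sets $\{\rho(A_u)^{|w|}=\rho(A_w)^{|u|}\}$, for all words $u,w$.

Remove these sets. In each of the countably many charts, also remove the null sets of Propositions 2 and 4. Take a remaining family $\mathcal M\in\mathcal E$ and a chart with $\mathcal M\in W$ and $X(\mathcal M)\subset Y_0$.

By Propositions 2 and 3, the subshift $X(\mathcal M)$ is of interval type. Suppose that it contains an infinite chain transitive subshift. Theorem 2 then provides an integer weight $\gamma$ of mass zero, carried by a chain transitive subshift of $X(\mathcal M)$. By Lemma 6, the weight is tempered and that subshift has linear complexity.

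By Lemma 4(b), $F_\gamma\not\equiv0$ on $W$. But $F_\gamma(\mathcal M)=0$ by (4). So $\mathcal M$ lies in the removed set of Proposition 4, a contradiction.

Thus Proposition 1 applies, and the algorithm terminates at $\mathcal M$. The family lies on none of the removed boundaries, so its optimal products remain tied nearby. By Lemma 3, $\mathcal M\notin\mathcal E$. This contradiction proves that $\dim_H\mathcal E\le D-1$.

For sharpness, consider class (S) with fixed signs. It is a connected open subset of $\Omega$, invariant under $A_1\mapsto tA_1$ for $t>0$. A relatively closed set of Hausdorff dimension less than $D-1$ cannot disconnect it. If the exceptional set had such a dimension, one word would be optimal on its complement, and by continuity on the whole class.

The characteristic of $(tA_1,A_2,\dots,A_m)$ would then have the form $ct^p$ for all $t>0$. This contradicts
$$\hat\rho\ge\max\{t\rho(A_1),\rho(A_2)\},\qquad\text{respectively}\qquad\check\rho\le\min\{t\rho(A_1),\rho(A_2)\}.\qquad\square$$

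## 7 Illustrative examples and an application

**Example 1.** Let
$$A_a=\begin{pmatrix}U_a&C_a\\C'_a&N_a\end{pmatrix},$$
where $U_a$ is a $2\times2$ matrix with positive determinant. Suppose that the smaller singular value of $U_a$ exceeds $\|C_a\|+\|C'_a\|+\|N_a\|$. Then the family is of class (Q), by the triangle inequality. The blocks $U_a$ may rotate through arbitrary angles, and the blocks $N_a$ may have any dimension and any signs.

**Example 2.** For $d=2$, class (S) consists of all families of positive invertible matrices, and class (Q) consists of all families with positive determinants. If the inequality in (J) fails, then $\hat\rho^2=\max_a|\det A_a|$, and a single matrix already attains the JSR.

Rational families form a null set, so a statement about almost every family says nothing about them. The closedness of $\mathcal E$ gives the following.

**Corollary 1.** *Let $W\subset\Omega$ be a closed cube. Among the families in $W$ with entries in $n^{-1}\mathbb Z$, the proportion satisfying the conclusions of Theorem 1 tends to one as $n\to\infty$. One procedure computes the exact JSR, respectively LSR, of every rational family in $\Omega\setminus\mathcal E$.*

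*Proof.* The set $\mathcal E\cap W$ is compact and Lebesgue-null, so it has Jordan content zero. This proves the first assertion.

For the second, enumerate all finite lists of words, rational scalings of their eigenvectors, and levels $k$. For each choice, test the conditions of §2.3 in exact arithmetic with real algebraic numbers. The successful scalings form a nonempty open set, so the search stops. Lemma 3 certifies the answer. □

## 8 Appendix

### 8.1 Proof of Lemma 1

Suppose that a matrix $M$ maps a projective ball of radius $\delta$ into a set of small diameter $\varepsilon$. Then
$$\|My\|\ge c\|M\|\,\|y\|\ \text{ on the concentric ball of radius }\delta/2,\qquad\|\Lambda^2M\|\le C\varepsilon\|M\|^2,\tag{17}$$
with constants depending only on $\delta$ and $d$.

Indeed, for a suitable unit row $e$, we have $\|My\|\le2|eMy|$ on the ball. Thus $\|M\|\le C\|eM\|$, and the kernel of $eM$ misses the ball. This gives the first inequality. The second follows by evaluating $\Lambda^2M$ on pairs of vectors from the ball.

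In part (b), long products contract exponentially. For a cone this is Birkhoff's theorem. For a bounded open set it follows from the uniform contraction of the Carathéodory metric by holomorphic maps into a fixed compact subset. The images stay in a compact subset, so (17) gives both inequalities in the definition of proximality.

For part (a), consider blocks $u$ of lengths between $n$ and $2n$. At $\mathcal M_0$, write $A_u/\|A_u\|=p_uq_u+O(\theta^n)$, with a unit column $p_u$ and a unit row $q_u$. If $n$ is large and $uw$ occurs in $Y$, then $|q_up_w|\ge1/(2C)$.

Fix a small $\delta$ and then a large $n$. The matrix $A_u$ maps the $\delta$-ball about $[p_w]$ into the $\delta/4$-ball about $[p_u]$, with Lipschitz constant less than $1/4$. These finitely many conditions persist for nearby complex families. They hold along the SFT $Y_0$ defined by $L_{4n}(Y)$.

Cut long words into such blocks. Then (17) gives proximality, with short factors absorbed into the constants. The nested images of the balls converge uniformly to a line $v(x^+)$, which is therefore holomorphic. It is the limit of the leading singular directions of the prefixes, and it is equivariant. Transposition gives $\ell(x^-)$.

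Finally, $A_u/\|A_u\|$ is within $O(\theta^k)$ of a rank-one matrix, and $\|A_uv_{T^kx}\|\ge c\|A_u\|$ by (17). Together with the transposed estimate, this gives (1) and the lower bound on $|\ell_xv_x|$. □

### 8.2 Proof of Lemma 5

By Montel's theorem and the identity theorem, there are $n$ and $c>0$ such that, at each point of $W$, every $F\in\mathcal F$ has a derivative of order at most $n$ with modulus at least $c$. The derivatives of order at most $n+2$ are uniformly bounded.

Let $G$ be a derivative of order less than $n$, and let $0<a\le b\le1$. We claim that
$$\nu\bigl\{|G|\le a,\ \max_i|\partial_iG|>b\bigr\}\le Ca^sb^{-2}.\tag{18}$$

Divide $W$ into $O(b^{-D})$ cubes whose side is a small multiple of $b$. On each cube that meets the set, some $|\partial_iG|$ is at least $b/2$ throughout. Divide that cube into $O((b/a)^{D-1})$ columns of width at most $a$, parallel to the $i$th axis.

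In each column, the set $\{|G|\le a\}$ has height $O(a/b)$, so $O(1/b)$ balls of radius $a$ cover it. Summing their measures proves (18).

Put $\delta_0=\delta$ and $\delta_{j+1}=\delta_j^{s/4}$, and suppose that $\delta$ is so small that $\delta_n<\min(c,1)$. At a point with $|F|\le\delta$, there is $j<n$ such that all derivatives of order $j$ have modulus at most $\delta_j$, while some derivative of order $j+1$ has modulus greater than $\delta_{j+1}$. By (18),
$$\nu\{|F|\le\delta\}\le C\sum_{j<n}\delta_j^{s/2}\le C\delta^\kappa.$$
Larger values of $\delta$ are covered by increasing $C$. □
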